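# A Short Convergence Proof for the Projected Landweber and Split Equality Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected Landweber algorithm (PLW) minimizes $\|Gw-b\|$ over a closed convex set in Euclidean space. Its relaxed and perturbed variants project onto approximations of that set. The simultaneous split equality algorithm (SSEA) of Byrne and Moudafi is the PLW in a product space.

We prove convergence of the exact, relaxed and perturbed algorithms with one inequality and the equality case of the Cauchy–Schwarz inequality. As in the original theorems, the step lengths stay in a compact subinterval of $(0,2/\|G\|^2)$, a minimizer is assumed to exist, and the variants require a feasible solution of $Gw=b$.

For epi-convergent sets that need not contain the constraint set, the argument also weakens a summability hypothesis to square-summability.

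**Key Words:** split equality; projected Landweber algorithm; relaxed projections; Fejér monotonicity; paracontractions.

## 1 Introduction

Byrne and Moudafi [3] introduced the SSEA as an extension of the CQ algorithm [2]. Its convergence rests on their Theorem 4.1 for the PLW. Their Theorem 7.1, which has the longest proof, treats projection onto subgradient half-spaces. Their Theorems 10.1 and 11.1 treat projection onto epi-convergent sets.

Theorem 3.1 below contains the first three of these results, and Theorem 5.1 contains the fourth. The usual proofs estimate how much the distance to a solution drops at each step. Ours never measures the drop. We show only that the distance cannot grow, and then examine a limiting step, at which it must be unchanged. This forces equality in the Cauchy–Schwarz inequality, which shows both that the limit point has the optimal residual and that the limiting step does not move it. Section 7 compares this argument with earlier ones and credits its ingredients.

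## 2 Preliminaries

Let $S\subseteq\mathbb R^d$ be nonempty, closed and convex, let $G$ be a nonzero real $K$ by $d$ matrix, and let $b\in\mathbb R^K$. Put
$$f(w)=\tfrac12\|Gw-b\|^2,\qquad L=\rho(G^TG).$$
We write $Z$ for the set of minimizers of $f$ over $S$, and call the problem *consistent* if $Gz=b$ for some $z\in S$.

Throughout, $0<\epsilon<1/L$, the step lengths $\gamma_k$ lie in $[\epsilon,2/L-\epsilon]$, and $w^0$ is arbitrary. Given nonempty closed convex sets $S_k$, the iteration is
$$w^{k+1}=P_{S_k}\big(w^k-\gamma_kG^T(Gw^k-b)\big).\tag{2.1}$$

The only property of the projection onto a nonempty closed convex set $D$ that we need is
$$\langle P_Du-u,\;P_Du-y\rangle\le0\qquad(y\in D).\tag{2.2}$$
We also use the continuity of real-valued convex functions on $\mathbb R^d$ [11].

For $0<\gamma<2/L$, let $T_\gamma=I-\gamma G^TG$. In an orthonormal eigenbasis of $G^TG$, this matrix fixes the coordinates belonging to $\ker G$. It multiplies every other coordinate by a number $1-\gamma\lambda$ with $0<\lambda\le L$, and this number has modulus less than one. Hence
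$$\|T_\gamma v\|\le\|v\|,\ \text{ with equality only if } Gv=0 \text{ and } T_\gamma v=v.\tag{2.3}$$

The following condition is one of the two that define epi-convergence of $S_k$ to $S$ in [3].

**(E)** If $k_1<k_2<\cdots$, $y^n\in S_{k_n}$ and $y^n\to y$, then $y\in S$.

## 3 The Projected Landweber Algorithm and Its Variants

**Theorem 3.1** *Assume one of the following.*

**(a) Exact case.** *$Z$ is nonempty and $S_k=S$ for all $k$.*

**(b) Relaxed case.** *The problem is consistent, $S=\{w\mid h_i(w)\le0,\ 1\le i\le m\}$ with each $h_i:\mathbb R^d\to\mathbb R$ convex, and*
$$S_k=\{w\mid h_i(w^k)+\langle\xi_i^k,w-w^k\rangle\le0,\ 1\le i\le m\},$$
*where $\xi_i^k\in\partial h_i(w^k)$ is arbitrary.*

**(c) Perturbed case.** *The problem is consistent, $S\subseteq S_k$ for all $k$, and (E) holds.*

*Then the sequence (2.1) converges to a point of $Z$.*

**Proof:** Fix any $z\in Z$ and put $e^k=w^k-z$. In each case $z\in S_k$; in (b) this is the subgradient inequality. Also $\langle\nabla f(z),e^{k+1}\rangle\ge0$: in (a) this is the first-order optimality condition, and in (b) and (c) we have $\nabla f(z)=0$. The point projected in (2.1) is $z+T_{\gamma_k}e^k-\gamma_k\nabla f(z)$, so (2.2) with $y=z$ gives
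$$\|e^{k+1}\|^2\le\langle T_{\gamma_k}e^k,e^{k+1}\rangle.\tag{3.1}$$
By Cauchy–Schwarz and (2.3), $\|e^k\|$ is nonincreasing. Call its limit $r$.

Choose a subsequence along which $(e^k,e^{k+1},\gamma_k)\to(a,a',\gamma)$. Then $\|a\|=\|a'\|=r$ and $0<\gamma<2/L$, and (3.1) becomes
$$r^2\le\langle T_\gamma a,a'\rangle\le\|T_\gamma a\|\,r\le r^2.\tag{3.2}$$
Thus $\|T_\gamma a\|=\|a\|$, trivially so if $r=0$, and (2.3) gives $Ga=0$ and $T_\gamma a=a$. Now $\langle a,a'\rangle=r^2$, so $a'=a$. Along the subsequence, therefore, both $w^k$ and $w^{k+1}$ tend to $w^*=z+a$, and $Gw^*=Gz$.

Since $w^{k+1}\in S_k$, we get $w^*\in S$. This is immediate in (a) and (c). In (b) we have
$$h_i(w^k)\le\langle\xi_i^k,w^k-w^{k+1}\rangle\le h_i(2w^k-w^{k+1})-h_i(w^k),$$
and the limit along the subsequence is $h_i(w^*)\le0$.

Hence $w^*\in Z$, and the first paragraph applies with $z=w^*$. So $\|w^k-w^*\|$ is nonincreasing, and a subsequence of it tends to zero. Therefore $w^k\to w^*$. ∎

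Case (a) is Theorem 4.1 of [3], including inconsistent problems. Case (b) with $m=1$ and $b=0$ gives Theorem 7.1 of [3], and case (c) with $b=0$ gives Theorem 10.1. In the last two cases the limit satisfies $Gw^*=b$, by consistency.

## 4 The SSEA and Its Variants

Let $C\subseteq\mathbb R^N$ and $Q\subseteq\mathbb R^M$ be nonempty closed convex sets. Let $A$ and $B$ be $J$ by $N$ and $J$ by $M$ matrices, not both zero. The *split equality problem* (SEP) asks for $(x,y)\in C\times Q$ with $Ax=By$. Its approximate version (ASEP) asks for a minimizer of $\|Ax-By\|$ over $C\times Q$.

Take $G=[A\ \ {-B}]$, $b=0$, $S=C\times Q$ and $S_k=C_k\times Q_k$, with $C_k$ and $Q_k$ closed and convex. Then (2.1) reads
$$
\begin{aligned}
x^{k+1}&=P_{C_k}\big(x^k-\gamma_kA^T(Ax^k-By^k)\big),\\
y^{k+1}&=P_{Q_k}\big(y^k+\gamma_kB^T(Ax^k-By^k)\big).
\end{aligned}\tag{4.1}
$$

**Corollary 4.1** *With the step lengths of Section 2, the following hold.*

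*(a) If $C_k=C$ and $Q_k=Q$ for all $k$, and the ASEP has a solution, then (4.1) converges to a solution of the ASEP.*

*(b) Let $C=\{c\le0\}$ and $Q=\{q\le0\}$, with $c$ and $q$ real-valued and convex. For $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(y^k)$, let*
$$C_k=\{x\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{y\mid q(y^k)+\langle\eta^k,y-y^k\rangle\le0\}.$$
*If the SEP has a solution, then (4.1) converges to one.*

*(c) The conclusion of (b) also holds for sets $C_k\supseteq C$ and $Q_k\supseteq Q$ that epi-converge to $C$ and $Q$, provided the SEP has a solution.*

**Proof:** Apply the corresponding case of Theorem 3.1. In (b), use $h_1(x,y)=c(x)$ and $h_2(x,y)=q(y)$, with subgradients $(\xi^k,0)$ and $(0,\eta^k)$. In (c), condition (E) passes to products. ∎

We allowed $m>1$ in Theorem 3.1 because $C_k\times Q_k$ in (b) is generally not a single half-space. Taking $B=I$ gives the split feasibility algorithms of [3].

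## 5 Sets That Need Not Contain $S$

Theorem 11.1 of [3] assumes consistency, epi-convergence, and $\sum_k\operatorname{dist}(z,S_k)<\infty$ for all $z\in S$. The next theorem needs less.

**Theorem 5.1** *Assume that the problem is consistent, that (E) holds, and that $\sum_k\operatorname{dist}(z,S_k)^2<\infty$ for every $z\in Z$. Then the sequence (2.1) converges to a point of $Z$.*

**Proof:** Fix $z\in Z$, and put $e^k=w^k-z$, $\delta_k=\operatorname{dist}(z,S_k)$ and $v^k=e^{k+1}-T_{\gamma_k}e^k$. Since $\nabla f(z)=0$, inequality (2.2) with $y=P_{S_k}z$ gives
$$\langle v^k,e^{k+1}\rangle\le\langle v^k,P_{S_k}z-z\rangle\le\delta_k\|v^k\|.\tag{5.1}$$
Consequently,
$$\|e^{k+1}\|^2-\|T_{\gamma_k}e^k\|^2=2\langle v^k,e^{k+1}\rangle-\|v^k\|^2\le\delta_k^2.$$
By (2.3), $\|e^k\|^2+\sum_{j\ge k}\delta_j^2$ is nonincreasing, so $\|e^k\|$ has a finite limit $r$.

The $v^k$ are bounded and $\delta_k\to0$. Along a subsequence chosen as before, (5.1) therefore yields (3.2). As before, $w^{k+1}$ tends along that subsequence to a point $w^*$ with $Gw^*=Gz$, and $w^*\in Z$ by (E). Taking $z=w^*$ shows that $\|w^k-w^*\|$ converges, and its limit must be zero. ∎

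## 6 The Hilbert Space Case

The theorems of [3] are finite-dimensional and are now all proved. That paper also remarks that weak convergence holds in Hilbert space. There, one identity replaces our use of compactness.

**Proposition 6.1** *Let $G$ be a nonzero bounded linear operator between real Hilbert spaces, with $L=\|G\|^2$ and $G^T$ its adjoint. Require (E) for weak limits. In case (b), require the $h_i$ to be continuous, with subdifferentials bounded on bounded sets. Then Theorems 3.1 and 5.1 hold with weak convergence.*

**Proof:** We still have $\|T_{\gamma_k}\|\le1$. So, as above, for every $z\in Z$ the norms $\|e^k\|$ converge, and
$$\theta_k=\|e^{k+1}\|^2-\langle T_{\gamma_k}e^k,e^{k+1}\rangle$$
satisfies $\limsup\theta_k\le0$. With $p^k=e^{k+1}-e^k$ and $s^k=e^{k+1}+e^k$, polarization gives
$$
\begin{aligned}
2\theta_k+\|e^k\|^2-\|e^{k+1}\|^2
&=\|p^k\|^2+\tfrac{\gamma_k}2\big(\|Gs^k\|^2-\|Gp^k\|^2\big)\\
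&\ge\tfrac\epsilon2\big(L\|p^k\|^2+\|Gs^k\|^2\big).
\end{aligned}
$$
Thus $p^k\to0$ and $Gs^k\to0$, whence $Ge^k\to0$.

Every weak sequential cluster point $w^*$ therefore satisfies $Gw^*=Gz$. It also lies in $S$. In (a) this follows from weak closedness, and in (c) and Theorem 5.1 from (E). In (b) it follows from $h_i(w^k)\le\|\xi_i^k\|\|p^k\|\to0$ and weak lower semicontinuity.

Opial's lemma [1] states that a sequence converges weakly to a point of a nonempty set $Z$ if its distance to each point of $Z$ converges and all its weak sequential cluster points lie in $Z$. This gives the result. ∎

## 7 Related Proofs

The proof of Theorem 4.1 in [3] characterizes minimizers as fixed points, applies nonexpansiveness of the projection, expands a squared norm, and bounds $\gamma_k(2-\gamma_kL)$ from below. For Theorem 7.1, a second argument shows that $w^{k+1}-w^k\to0$, and a bound on the subgradients then gives feasibility. The exact case also follows from the general theory of forward-backward splitting [7, Proposition 8.10].

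The shortest earlier route to the relaxed case that we know uses products of strongly quasi-nonexpansive operators, as in Cegielski, Reich and Zalas [4, 5]. Written out for (2.1), with $u^k$ the point being projected, it adds a quantitative inequality for the projection to one for the gradient step:
$$\|e^{k+1}\|^2+\|w^{k+1}-u^k\|^2+\gamma_k(2-\gamma_kL)\|Ge^k\|^2\le\|e^k\|^2.$$
One then bounds the coefficient from below, deduces that the two extra terms tend to zero, combines them to get $w^{k+1}-w^k\to0$, and invokes the subgradient bound.

The proof of Theorem 3.1 dispenses with both quantitative inequalities, the coefficient bound, the separate proof of asymptotic regularity, and the subgradient bound. It needs neither the fixed-point characterization nor nonexpansiveness of the projection. The saving is modest for case (a) alone, whose proof in [3] is already short, and is largest for case (b). The price is that the compactness argument gives no rate of convergence.

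The ingredients are classical.

- Property (2.3) says that $T_\gamma$ is paracontracting in the sense of Nelson and Neumann [10].
- The closest idea is due to Elsner, Koltracht and Neumann [8], who use compactness and strict decrease of distances in place of estimates. Their basic theorem concerns finitely many continuous operators. In (2.1) the operators may all differ, and subgradient projections may be discontinuous. Inequality (3.1) contains no set $S_k$, so we can pass to the limit in it directly.
- Restarting the argument at a cluster point is the standard Fejér argument, also used in [3]. Its version with summable errors is treated in [6].
- Half-space relaxation goes back to Fukushima [9] and, for the CQ algorithm, to Yang [12]. Bounding a subgradient pairing by a difference of function values is a standard device.

Our contribution is the reduction of the three cases to (3.1) and its equality case, and the resulting proof of Theorem 5.1.

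## 8 Conclusions

In Euclidean space, with step lengths in $[\epsilon,2/L-\epsilon]$, the four convergence theorems of Byrne and Moudafi follow from the equality case (3.2). The exact algorithm requires only that a minimizer exist. The relaxed and perturbed algorithms require consistency, as they do in [3]. Under consistency and (E), the inclusion $S\subseteq S_k$ can be replaced by square-summability of the distances from each solution to the sets $S_k$.

## References

1. Bauschke, H., and Combettes, P. (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Cham: Springer.

2. Byrne, C. (2002) "Iterative oblique projection onto convex sets and the split feasibility problem." *Inverse Problems*, **18**, pp. 441–453.

3. Byrne, C., and Moudafi, A. (2013) "Extensions of the CQ algorithm for the split feasibility and split equality problems." Manuscript dated January 1, 2013.

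4. Cegielski, A., Reich, S., and Zalas, R. (2018) "Regular sequences of quasi-nonexpansive operators and their applications." arXiv:1710.00534.

5. Cegielski, A., Reich, S., and Zalas, R. (2018) "Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators." arXiv:1812.07450.

6. Combettes, P. (2001) "Quasi-Fejérian analysis of some optimization algorithms." In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, edited by D. Butnariu, Y. Censor and S. Reich, pp. 115–152. Amsterdam: Elsevier.

7. Combettes, P. (2023) "The geometry of monotone operator splitting methods." arXiv:2310.08443.

8. Elsner, L., Koltracht, I., and Neumann, M. (1992) "Convergence of sequential and asynchronous nonlinear paracontractions." *Numerische Mathematik*, **62**, pp. 305–319.

9. Fukushima, M. (1986) "A relaxed projection method for variational inequalities." *Mathematical Programming*, **35**, pp. 58–70.

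10. Nelson, S., and Neumann, M. (1987) "Generalizations of the projection method with applications to SOR theory for Hermitian positive semidefinite linear systems." *Numerische Mathematik*, **51**, pp. 123–141.

11. Rockafellar, R. T. (1970) *Convex Analysis*. Princeton: Princeton University Press.

12. Yang, Q. (2004) "The relaxed CQ algorithm solving the split feasibility problem." *Inverse Problems*, **20**, pp. 1261–1266.
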